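# A short proof of the Bertsimas–Vohra rounding theorem for set covering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a weighted set covering problem with $m$ rows and maximum column sum $D\ge 2$, and let $\rho(d)=\log d/(1-1/d)^d$. Bertsimas and Vohra analyzed a nonlinear randomized rounding of its linear programming (LP) relaxation. Their theorem states that the expected cost, conditioned on feasibility, is at most $\rho(D)$ times the LP value, and that derandomization achieves the factor $\rho(m)$.

We give a short, self-contained proof with the same rounding function and the same constants. A one-line deletion identity takes the place of the Harris–FKG inequality. The derandomization is one pass over the columns, and it also achieves $\rho(D)$. We include the case $D=2$, which the original estimate does not reach. Finally, we reduce the analysis of their dual heuristic, for 0–1 covering problems with nonnegative integer data, to one extremal choice.

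## 1. Introduction

Randomized rounding, introduced by Raghavan and Thompson [1], turns a fractional solution into a random integer one. For a covering problem the result may be infeasible. If the rounding probabilities are scaled according to the column sums rather than the number of rows, feasibility may even be exponentially unlikely. The main theorem of Bertsimas and Vohra [2, Theorem 1] says that, for set covering, conditioning on this rare event costs only a constant factor. A proof has to answer two questions:

1. *Why does conditioning on feasibility have so little effect on a single variable?*
2. *How can a cheap feasible solution be found deterministically?*

The answer to the first question in [2] rests on positive correlation between the constraints. This is checked there for pairs of constraints and then used for arbitrary intersections, where it follows from the inequality of Harris [3] or the FKG inequality [4]. Srinivasan [5,6] also uses the FKG inequality in his bounds for general covering programs, which he derandomizes with pessimistic estimators. Rounding followed by alteration [7–9] gives a simpler answer to the second question. It produces a different distribution, however, and does not answer the first (see Remark 2).

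This paper does the following.

1. We prove the conditional bound from the fact that deleting columns cannot help to cover rows. We invoke no correlation inequality, and we do not need the induction on variables by which Harris's inequality is usually proved.
2. We derandomize with the potential of [2], replacing its large penalty constant by the cheapest cost in each row. If the columns are scanned by decreasing cost, feasibility is automatic. There is no penalty to optimize, no pessimistic estimator and no repair phase. This also corrects a step in [2] (see Remark 3).
3. We give a short proof of the row-sum guarantee for the dual heuristic of [2], including the structural proposition on which it rests.

Several ingredients are borrowed. Separating the rows that contain a given column from the others is the plan of [2], and it also underlies the conditional form of the local lemma [10]. The inequality in (3) below is a special case of Harris's inequality, and has the form of the lopsidedness condition of Erdős and Spencer [11]. Verifying such inequalities by a coupling is a familiar device; see [12, Lemma 11.6] for a recent use in another covering model. Our penalties are the repair costs of the alteration method [7,8], which Chekuri and Quanrud [9] derandomize by conditional expectations. Our contribution is the short complete proof assembled from these pieces, not a better approximation ratio for set covering.

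Section 2 proves the rounding theorem. Section 3, which is independent of it, treats the dual heuristic. Section 4 contains closing comments.

## 2. Nonlinear randomized rounding for set covering

We are given columns $j=1,\dots,n$ with rational costs $c_j\ge0$, and nonempty sets of columns $S_1,\dots,S_m$, called rows. The problem is

$$
\begin{aligned}
\mathrm{IZ}_1=\text{minimize}\quad & cx\\
\text{subject to}\quad & \sum_{j\in S_i}x_j\ge1,\quad i=1,\dots,m,\\
& x\in\{0,1\}^n .
\end{aligned}
$$

Let $Z_1$ be the value of the relaxation with $x\in[0,1]^n$. Let $D\le m$ be the largest number of rows containing one column. A set $R$ of columns *covers* a set $I$ of rows if it meets $S_i$ for every $i\in I$. Its cost is $c(R)=\sum_{j\in R}c_j$. The greedy algorithm of Johnson [13], Lovász [14] and Chvátal [15] finds a cover of all rows of cost at most $(1+\log D)Z_1$.

Logarithms are natural. We assume $D\ge2$, since $\rho(1)$ is undefined, and write

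$$k=\log D,\qquad \kappa=\max\{1,k\}.$$

Thus $\kappa=k$ unless $D=2$. The heuristic of [2] is the following.

1. Take a feasible solution $x$ of the relaxation. (In [2] it is optimal.)
2. Put each column $j$ in $R$, independently, with probability $p_j=1-(1-x_j)^k$.

Let $F$ be the event that $R$ covers all rows.

**Theorem 1.** *Let $D\ge2$ and let $x$ be feasible for the relaxation.*

*(a) We have $P\{F\}>0$, and $P\{j\in R\mid F\}\le\rho(D)x_j$ for every $j$. Consequently*

$$E[c(R)\mid F]\le\frac{\log D}{(1-1/D)^D}\,cx
\qquad\text{and}\qquad
\mathrm{IZ}_1\le\frac{\log D}{(1-1/D)^D}\,Z_1 .$$

*(b) Given a rational $x$, the method of conditional expectations finds in polynomial time a cover of cost at most*

$$(\kappa+\tfrac32)\,cx\le\min\{\rho(D),\rho(m)\}\,cx .$$

For optimal $x$, this contains all three assertions of [2, Theorem 1].

**Proof.** Let $q_i$ be the probability that $R$ misses $S_i$. From $1-t\le e^{-t}$ and Bernoulli's inequality,

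$$q_i=\prod_{j\in S_i}(1-x_j)^k\le e^{-k}=\frac1D, \tag{1}$$

$$p_j\le1-(1-x_j)^\kappa\le\kappa x_j. \tag{2}$$

(a) Let $u(I)$ be the probability that $R$ covers $I$. When $R$ misses $S_i$ it equals $R\setminus S_i$, and the random sets $R\setminus S_i$ and $R\cap S_i$ are independent. Hence

$$u(I)-u(I\cup\{i\})=q_i\,P\{R\setminus S_i\text{ covers }I\}\le q_i\,u(I). \tag{3}$$

So adding a row to $I$ multiplies $u(I)$ by at least $1-1/D$. As $u(\emptyset)=1$, every $u(I)$ is positive, and so is $P\{F\}$.

Fix $j$, and let $I$ be the set of rows not containing $j$. At most $D$ rows lie outside $I$, and column $j$ covers them all. Therefore

$$P\{j\in R\mid F\}=\frac{p_j\,u(I)}{P\{F\}}\le\frac{p_j}{(1-1/D)^D}. \tag{4}$$

For $D\ge3$ this is at most $\rho(D)x_j$, by (2).

For $D=2$ we have $\frac12<k<1$ and $\rho(2)=4k$, so a little more care is needed. Write $p=p_j\le x_j$. If $p>\frac12$, then $4kx_j>1$ and there is nothing to prove. Otherwise apply (3) to the random set $R\setminus\{j\}$. It covers $I$ with probability $u(I)$, and it misses each remaining row with probability at most $1/(2(1-p))\le1$. Splitting according to whether $j\in R$ gives

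$$\frac{P\{F\}}{u(I)}\ge p+(1-p)\Bigl(1-\frac1{2(1-p)}\Bigr)^2=\frac1{4(1-p)} .$$

Since $s^{1/k-1}\ge s\ge1-p$ on $[1-p,1]$, the equality in (4) yields

$$P\{j\in R\mid F\}\le4p(1-p)\le4\int_{1-p}^1s^{1/k-1}\,ds=4kx_j .$$

In all cases, multiplying by $c_j$ and summing bounds $E[c(R)\mid F]$. Some cover costs no more than this average, so an optimal $x$ gives the bound on $\mathrm{IZ}_1$.

(b) Number the columns so that $c_1\ge\dots\ge c_n$. Let $w_i$ be the cost of the last, and hence cheapest, column of $S_i$. Then

$$\sum_iw_i\le\sum_i\sum_{j\in S_i}c_jx_j\le D\,cx. \tag{5}$$

For $v\in[0,1]^n$ put

$$\Phi(v)=\sum_jc_jv_j+\sum_iw_i\prod_{j\in S_i}(1-v_j).$$

This is the expected cost of rounding with probabilities $v$ when an uncovered row $i$ is charged $w_i$. Start with $v=p$, rounded up to rationals so that $p_j\le v_j\le\min\{1,p_j+x_j/2\}$. Polynomially many bits suffice. By (1), (2) and (5),

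$$\Phi(v)\le(\kappa+\tfrac12)\,cx+cx .$$

For $j=1,\dots,n$, set $v_j$ to whichever of $0$ and $1$ gives the smaller $\Phi$, choosing $1$ in a tie. Since $\Phi$ is affine in each coordinate, it never increases. If row $i$ is still uncovered when its last column $j$ is reached, then the coefficient of $v_j$ is at most $c_j-w_i=0$, and $v_j$ is set to $1$. The final vector is therefore a cover, and its cost is $\Phi(v)\le(\kappa+\frac32)cx$.

Finally, $\kappa+\frac32<e\kappa\le\rho(d)$ for every integer $d\ge D$. Indeed, $\rho(d)\ge e\log d$ settles $d\ge3$, and $\rho(2)=4\log2>e$. Take $d=D$ and $d=m$. $\square$

**Remarks.**

1. For $D\ge3$, lines (1)–(4) are the whole proof of the conditional bound. The extra paragraph for $D=2$ is not a cost of avoiding the FKG inequality. The argument of [2] uses $p_j\le kx_j$, which fails when $k=\log2$ and $x_j>0$.

2. The constant in (a) is sharp up to the factor $1-1/D$, even for optimal $x$. Take one row with $L$ columns of cost $1$. Put each of these columns in $D-1$ further rows, and complete each further row with $L-1$ new columns of cost $0$. The vector $x\equiv1/L$ is optimal, with $Z_1=1$. Let $p=1-(1-1/L)^k$. Given that all the further rows are covered, the expected cost is
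$$\frac{Lp}{p+(1-p)\bigl(1-(1-p)^{L-1}\bigr)^{D-1}}\;\longrightarrow\;\Bigl(1-\frac1D\Bigr)\rho(D)\qquad(L\to\infty).$$
Conditioning on the first row as well discards only outcomes of cost $0$, so it cannot lower the mean. For large $D$ the conditional expectation can thus be about $e\log D$ times $Z_1$. Guarantees such as $1+\log D$, proved for other algorithms, do not bound it.

3. The potential in [2] charges a constant $M$ for each uncovered row. Its expected penalty is $M\sum_iq_i$, but it is evaluated there as $M(1-P\{F\})$. The difference matters. With the exponent $\log m$ used there and $m$ long disjoint rows, $\sum_iq_i$ can be arbitrarily close to $1$, and the required inequality $E[\Phi]\le M$ can fail. With the penalties $w_i$ no such inequality is needed.

## 3. Deterministic rounding from an extremal dual solution

We turn to a feasible problem $\min\{cx: Ax\ge b,\ x\in\{0,1\}^n\}$ with nonnegative integer data. Rows with $b_i=0$ are discarded, so that $b_i\ge1$. Let $f=\max_i\sum_ja_{ij}$. The dual of the relaxation is

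$$
\begin{aligned}
Z_2=\text{maximize}\quad&\sum_ib_iy_i-\sum_jz_j\\
\text{subject to}\quad&\sum_ia_{ij}y_i-z_j\le c_j,\quad j=1,\dots,n,\\
&y,z\ge0 .
\end{aligned}
$$

The dual heuristic selects the set $T$ of columns whose dual constraints are tight. The guarantee $f$ is due to Hochbaum [16] for set covering and to Hall and Hochbaum [17] for 0–1 matrices. Bertsimas and Vohra [2, Proposition 2 and Theorem 6] obtain it in general through two sequences of "reductions" of a dual solution. We use their reduction step just once, at an extremal solution. For a dual solution $(y,z)$ let

$$K=\{j:z_j>0\},\qquad B=\Bigl\{i:\sum_{j\in K}a_{ij}<b_i\Bigr\}.$$

**Theorem 2.** *Assume that the problem is feasible, that the data are nonnegative integers, and that every $b_i\ge1$.*

*(a) Let $(y,z)$ minimize $\sum_iy_i$ among the optimal dual solutions. Then $y_i=0$ for $i\notin B$, and*

$$\sum_jz_j\le\sum_{i\in B}(b_i-1)y_i. \tag{6}$$

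*(b) For every optimal dual solution satisfying (6), the set $T$ is feasible and $c(T)\le fZ_2$.*

The solution in (a) is found in polynomial time by solving a second LP.

**Proof.** (a) Suppose $y_i>0$. Lower $y_i$ by a small $\varepsilon>0$, and lower $z_j$ by $\varepsilon a_{ij}$ for each $j\in K$. The solution stays feasible, and its value falls by $\varepsilon(b_i-\sum_{j\in K}a_{ij})$. By the choice of $(y,z)$ this amount is positive, so $i\in B$.

For $j\in K$, optimality makes the $j$th constraint tight, and so $z_j\le\sum_ia_{ij}y_i$. Sum over $j\in K$. By integrality $\sum_{j\in K}a_{ij}\le b_i-1$ for $i\in B$, and (6) follows.

(b) By complementary slackness, $T$ contains the support of an optimal fractional solution. That solution lies in $[0,1]^n$, so $T$ is feasible. By (6), $Z_2=\sum_ib_iy_i-\sum_jz_j\ge\sum_iy_i$. Hence

$$c(T)\le\sum_{j\in T}\sum_ia_{ij}y_i\le f\sum_iy_i\le fZ_2.\qquad\square$$

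## 4. Concluding remarks

For set covering, the two questions of the introduction have short answers:

- Conditioning on a missed row amounts to deleting its columns, which cannot help the other rows.
- Charging each uncovered row the cost of its cheapest column is enough to force feasibility, and adds at most the LP value in expectation.

We end with two questions.

1. Identity (3) uses the fact that a set covering constraint can fail in only one way. Is there an equally direct substitute for the FKG inequality for general covering constraints?
2. The optimal solution in Remark 2 is not a vertex of the relaxation. Can the asymptotic factor $e$ in Theorem 1(a) be lowered for optimal vertices?
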